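# Kinetic Optimal Probability Paths Beyond Affine Conditionals

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow-based generative models are supervised by a probability path assembled from one conditional path per training example. Shaul et al. (2023) minimized the Kinetic Energy (KE) over Gaussian conditionals with a shared affine schedule, and left open whether richer conditionals can do better. We answer this question in high dimensions, for every bounded data distribution and for paths of bounded conditional energy. (i) We attach to each sample an angle $L$, computed from a per-sample version of the data separation function. Gaussian conditionals with sample-dependent schedules reach the energy $\mathcal E_*=\mathbb E[1+\rho^2-2\rho\cos L]$, where $\rho$ is the normalized length of the sample. (ii) We prove that $\mathcal E_*$ is asymptotically the minimum over all rotation-symmetric conditional paths, Gaussian or not, even when noise and data are re-paired in minibatches of size $e^{o(d)}$. (iii) We remove the symmetry assumption. For randomly oriented data, no family of paths described by $o(d^2)$ bits does better, once $o(d)$ leading principal components are moved separately. (iv) We show that the order $d^2$ is sharp: $O(d^2)$ bits can lower the KE by an arbitrarily large factor.

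## 1 Introduction

Diffusion and Flow Matching models regress a network onto the velocity of a prescribed path from noise to data (Lipman et al., 2023; Albergo & Vanden-Eijnden, 2023; Liu et al., 2023). Training is cheap because the path is a mixture,
$$p_t(x)=\int p_t(x|x_1)\,q(dx_1),$$
whose components are easy to sample. The usual components are the affine conditionals $\mathcal N(a_tx_1,m_t^2I)$.

Shaul et al. (2023) found the schedule $(a_t,m_t)$ of least Kinetic Energy. Its energy can exceed the Optimal Transport (OT) cost, and they closed by suggesting that a more complex dependence on $x_1$ might lower it. There are many candidates, including nonlinear means, non-Gaussian noise, random schedules, minibatch couplings and learned forward processes. To our knowledge, the only lower bound known to cover them all is the OT cost itself.

This paper determines how much such constructions can gain. They can gain something, because different samples prefer different schedules. Giving each sample its own schedule yields the energy
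$$\mathcal E_*(q)=\mathbb E\big[1+\rho^2-2\rho\cos L\big],$$
the mean squared length of a straight segment in a plane. Our main result is a matching lower bound, which holds for every conditional path of bounded conditional energy whose noise is nearly isotropic around the sample. It is uniform over the data and requires no smoothness, independence or concentration.

We then show that escaping this bound is expensive. Consider any rule for producing conditional paths, and rotate the data at random. The probability that the rule beats the corresponding Gaussian benchmark by a fixed margin is $e^{-\Omega(d^2)}$. The remaining gap to OT can be an arbitrarily large factor, and closing it takes on the order of $d^2$ bits of information about the orientation of the data.

## 2 Preliminaries

We use the normalized inner product $\langle x,y\rangle=\frac1d\sum_ix_iy_i$ on $\mathbb R^d$. Norms, unit vectors, gradients and the Wasserstein distance $W_2$ all refer to it. We write $\hat x=x/\|x\|$, where $\hat 0$ is an arbitrary fixed unit vector. The noise is $p=\mathcal N(0,I)$. The data distribution $q$ satisfies
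$$\mathbb E_q\|x_1\|^2=1,\qquad \|x_1\|\le B .$$
For data with bounded coordinates, $B$ does not depend on $d$. The letters $C,c$ denote positive universal constants that may change from line to line.

**Conditional paths.** A *conditional path* is any process $(X_t)_{t\in[0,1]}$ with absolutely continuous trajectories, $X_0\sim p$ and $X_1\sim q$. The endpoints may be dependent. The conditional $p_t(\cdot|x_1)$ is the law of $X_t$ given $X_1=x_1$, and the marginal velocity is $u_t(x)=\mathbb E[\dot X_t\mid X_t=x]$. The KE and the Conditional Kinetic Energy are
$$\mathcal E(X)=\int_0^1\mathbb E\|u_t(X_t)\|^2dt,\qquad \mathcal E_c(X)=\int_0^1\mathbb E\|\dot X_t\|^2dt .$$
Conditional vector fields $u_t(x|x_1)$ fit this definition by letting $X_t$ follow them.

We consider paths with $\mathcal E_c\le M$, where $M\ge2$. This bounds the second moment of the regression target. Our errors have the form
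$$\operatorname{err}(\varepsilon)=CB^CM\,(\varepsilon+1/d)^c,$$
so $M$ may grow as long as this expression tends to zero.

**Shared schedules.** For affine conditionals with $(a_t,m_t)=r_t(\sin\theta_t,\cos\theta_t)$, Shaul et al. (2023) show that
$$\mathcal E=\int_0^1\big(\dot r_t^2+r_t^2\dot\theta_t^2\,\gamma(\theta_t)\big)dt,\qquad \gamma(\theta)=1-\frac{1-\lambda(\tan\theta)}{\cos^2\theta}. \tag{1}$$
Here $\lambda(s)=\mathbb E\|\mathbb E[X_1\mid sX_1+Z]\|^2$ is their data separation function, and $Z\sim p$ is independent of $X_1$. With polar angle $\int_0^\theta\sqrt\gamma$, equation (1) is the energy of a planar curve. The infimum over shared schedules is therefore
$$\mathcal E_{\rm KO}(q)=2-2\cos\bar L,\qquad \bar L=\int_0^{\pi/2}\sqrt{\gamma(\theta)}\,d\theta .$$

## 3 Per-sample Gaussian paths

**The per-sample separation function.** Write $X_1=\rho Y$ with $\rho=\|X_1\|$ and $Y=\hat X_1$. Let $S_\theta=\sin\theta\,Y+\cos\theta\,Z$ be the cosine path of the directions, and define
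$$\gamma(\theta|y)=\mathbb E\Big[\big\|\mathbb E[\partial_\theta S_\theta\mid S_\theta]\big\|^2\ \Big|\ Y=y\Big],\qquad L(y)=\int_0^{\pi/2}\sqrt{\gamma(\theta|y)}\,d\theta .$$
Averaging $\gamma(\theta|Y)$ over $Y$ gives the function $\gamma$ of (1) for the law of $Y$.

The angle $L(y)$ is the length of the marginal path as seen from the sample $y$. It is near $\pi/2$ for a well separated sample, and near $0$ for a sample around which the data already looks like noise. We set
$$\mathcal E_*(q)=\mathbb E\big[1+\rho^2-2\rho\cos L(Y)\big]. \tag{2}$$
This definition makes sense for any bounded distribution, normalized or not.

**Leading components.** A low-dimensional subspace $V$ can be moved separately, along straight lines. With $P_V,P_V^\perp$ the orthogonal projections, define
$$\mathcal E_*(q,V)=\mathbb E\|P_VX_1\|^2+\mathcal E_*\big(\text{law of }P_V^\perp X_1\big).$$
For projected data we take $\hat0\in V^\perp$. The main case is $V=\{0\}$, which gives (2).

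**Theorem 3.1.** *Let $V$ be a proper subspace and let $Y$ be the direction of $P_V^\perp X_1$. There is a Gaussian conditional path*
$$X_t=a_t(X_1)\,Y+\mu_t(X_1)+m_t(X_1)\,Z,\qquad \mu_t(X_1)\in V,$$
*with scalar $a_t,m_t$, such that $\mathcal E_c\le M$ and*
$$\mathcal E\le\mathcal E_*(q,V)+CB^C\Big(\frac1M+\frac{1+\dim V}{d}\Big)^c .$$

The construction groups samples with similar norms and similar functions $\gamma(\cdot|y)$. Each group follows a regularized version of its own optimal schedule. The proof is in Appendix A.5.

## 4 Kinetic optimality beyond affine conditionals

**Anisotropy and the main result.** Let $T$ be an independent random time that equals $0$, equals $1$, or is uniform on $[0,1]$, each with probability $1/3$. Let $X_t^\perp=X_t-\langle X_t,Y\rangle Y$, where $Y=\hat X_1$. The *anisotropy* of a path is
$$\alpha(X)=\inf_Z\ \mathbb E\,\Big\|X_T^\perp-\|X_T^\perp\|\,Z\Big\| .$$
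The infimum is over all $Z\sim p$ that are independent of $X_1$ and otherwise arbitrarily coupled with $(X,T)$. Thus $\alpha$ constrains only the direction of $X_t^\perp$. The component along $Y$ and the size of $X_t^\perp$ may be random, and may depend on the sample and on $q$ in any way.

**Theorem 4.1.** *Every conditional path with $\mathcal E_c\le M$ satisfies*
$$\mathcal E(X)\ \ge\ \mathcal E_*(q)-\operatorname{err}(\alpha(X)).$$

A *minibatch coupling of size $n$* draws $n$ noise points and $n$ data points, all independent. It then selects a pair $(X_0,X_1)$ according to a doubly stochastic matrix, which may depend arbitrarily on the batch.

**Corollary 4.2.** *Let $\mathcal E_c(X)\le M$.*

*(a) If every $p_t(\cdot|x_1)$ is invariant under the orthogonal maps that fix $x_1$, then $\mathcal E(X)\ge\mathcal E_*(q)-\operatorname{err}(0)$.*

*(b) Suppose $(X_0,X_1)$ is a minibatch coupling of size $n$, and the law of the trajectory given $(x_0,x_1)$ is equivariant under the orthogonal maps that fix $x_1$. Then $\mathcal E(X)\ge\mathcal E_*(q)-\operatorname{err}\big(\frac{\log n}{d}\big)$.*

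**Paths without symmetry.** Coordinatewise nonlinearities and learned forward processes need not have small anisotropy. To cover them, we separate the geometry of the data from its orientation.

A *recipe* is any Markov kernel that takes two points $(x,x')$ and returns a random absolutely continuous trajectory ending at $x'$. For $R\in O(d)$, let $X^R$ be its output on the input $(x,Rx)$ with $x\sim q$. The recipe may be designed with full knowledge of $q$, and it sees the sample both before and after rotation. It is not given $R$.

Let $V_\varepsilon$ be the span of the eigenvectors of $\mathbb E_q[x_1x_1^\top]$ with eigenvalue above $\varepsilon^{-1/4}$. Its dimension is at most $\varepsilon^{1/4}d$. For data with a bounded spectrum it is $\{0\}$ once $\varepsilon$ is small.

**Theorem 4.3.** *Fix a recipe and $\varepsilon\in[1/d,1]$. Consider the set of $R\in O(d)$ for which $X^R_0\sim p$, $\mathcal E_c(X^R)\le M$ and*
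$$\mathcal E(X^R)<\mathcal E_*(q,V_\varepsilon)-\operatorname{err}(\varepsilon).$$
*Its Haar measure is at most $e^{-\varepsilon d^2}$.*

By a union bound, for all but an $e^{-\varepsilon d^2/2}$ fraction of orientations, the lower bound holds simultaneously for any given family of $e^{\varepsilon d^2/2}$ recipes. It therefore applies to any model of the forward process whose parameters take $o(d^2)$ bits, however it is trained. Theorem 3.1 attains the bound, and Section 6.2 shows that the order $d^2$ cannot be raised.

When all samples look alike, a shared schedule is already optimal.

**Corollary 4.4.** *Suppose $\|x_1\|=1$. If $q$ is the uniform measure on an orbit of a closed subgroup of $O(d)$, then $\mathcal E_*(q)=\mathcal E_{\rm KO}(q)$. If instead every $1$-Lipschitz function has variance at most $\varepsilon$ under $q$, then $|\mathcal E_*(q)-\mathcal E_{\rm KO}(q)|\le C(\varepsilon+1/d)^c$.*

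**Proof idea.** Complete proofs are in Appendix A. The difficulty is that the KE is not an average of per-sample costs. Velocities cancel wherever conditionals overlap, and a general path can arrange overlaps between different samples at different noise levels. A lower bound must therefore test the velocity against a field that depends on the current point alone.

We build this field from the *entropy profile* of a point, which is the expected log-density after further noise is added to it. A label with $o(d)$ entropy barely changes a profile. From this we deduce that the profile of $\hat X_t$, computed from the marginals of the path, agrees with a rescaled profile of the sample $Y$. The current point thus reveals how much of the angle $L(Y)$ has been covered, even when it does not reveal $Y$. This angle and $\|X_t\|$ serve as polar coordinates, and we pull back a Hamilton–Jacobi subsolution from the plane.

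For Theorem 4.3 we run the recipe about $\sqrt\varepsilon\,d$ times and reveal $R$ on its inputs and outputs. By the chain rule, some run produces a direction with at most $\sqrt\varepsilon\,d$ relative entropy outside the revealed subspace. Theorem 4.1 applies to that run.

## 5 Related work

The closest work is Shaul et al. (2023), to which we owe the question, equation (1) and the optimal shared schedule. Schedule design remains active (Claustre et al., 2026; Jia et al., 2026). Other methods leave the affine class by learning the interpolant or the forward process (Albergo & Vanden-Eijnden, 2023; Lee et al., 2023; Bartosh et al., 2024; Li et al., 2026). Input-dependent noise schedules are learned by Sahoo et al. (2024). Minibatch OT couplings (Pooladian et al., 2023; Tong et al., 2024; Chen & Levine, 2026) approach OT as the batch grows in a fixed dimension. Our results bound what constructions of these kinds can achieve as the dimension grows. Whether the *endpoint map* of a diffusion is optimal is a separate question (Khrulkov et al., 2023; Lavenant & Santambrogio, 2022).

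Several tools in the proofs are borrowed. The length of the Ornstein–Uhlenbeck flow is used by Otto & Villani (2000), and Hamilton–Jacobi subsolutions are dual to the problem of Benamou & Brenier (2000). Lemma A.1 is a standard consequence of the de Bruijn and I-MMSE identities (Stam, 1959; Guo et al., 2005). Lemma A.3 is a pointwise relative of the Wasserstein continuity of entropy (Polyanskiy & Wu, 2016). The revealing argument adapts pinning (Montanari, 2008; Raghavendra & Tan, 2012) and presampling (Unruh, 2007) to a random rotation. The separated scales in Section 6.2 follow the idea behind long gradient flows in Gupta et al. (2021).

## 6 Examples

### 6.1 Per-sample schedules beat shared schedules

Let $q$ put half its mass uniformly on the unit sphere and half on two antipodal unit vectors. As $d\to\infty$, the function $\gamma$ of the first half alone tends to $0$, and that of the second half tends to $1$. By Lemma A.1, $\gamma(\theta|Y)$ has the same limits in the mixture. Hence
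$$\mathcal E_*\to1,\qquad \mathcal E_{\rm KO}\to2-2\cos\frac{\pi}{2\sqrt2}\approx1.112 .$$

### 6.2 The order $d^2$ is sharp

**Proposition 6.1.** *For every $A>1$ there are $\eta,A'>0$ with the following property. For all large $d$ there is a centered $q$ on the unit sphere, with $\mathbb E_q[x_1x_1^\top]\preceq3I$, such that:*

*(i) $\mathcal E_*(q)\ge A\eta$;*

*(ii) some family of at most $e^{A'd^2}$ recipes contains, for every $R$, a recipe with $X_0^R\sim p$ and $\mathcal E(X^R)\le\mathcal E_c(X^R)\le\eta$.*

For this data, Theorem 4.3 shows that families of $e^{o(d^2)}$ recipes are worse by a factor $A-o(1)$ for almost all orientations. In particular, $\mathcal E_*/W_2^2$ is unbounded, so our lower bounds do not follow from the OT cost.

## 7 Conclusions

Within the classes considered here, scalar Gaussian conditionals are kinetic optimal in high dimensions, provided each sample has its own schedule and the leading components are moved separately. Lower energy requires noise that is substantially aligned with the data.

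The results have limits. The exponent $c$ is small and not optimized, so they are not numerical guarantees at image resolutions. They are informative for distributions of exponential complexity, such as the population behind a training set. On $e^{o(d)}$ points even the OT cost is $2-o(1)$. They also leave room for paths that use a known basis, such as Fourier modes, and for paths that add several data samples together. The optimal energy in those two classes remains open.

## A Auxiliary computations and proofs

Fix $\delta\in(0,1/4]$ and $\varepsilon\in[1/d,1]$. The symbol $\Lambda$ denotes any quantity bounded by $C(B/\delta)^C$. For random variables we write
$$U\approx U'\quad\text{if}\quad\mathbb E|U-U'|\le\Lambda\varepsilon^c .$$
Two consequences will be used repeatedly.

- If $U\approx0$ and $\mathbb E|U|^3\le\Lambda$, then $U^2\approx0$, by Cauchy–Schwarz.
- If $U_b\approx0$ uniformly in $b$ and $|U_b|\le\Lambda b$, then $\int_0^1|U_b|\,db/b\approx0$. To see this, take the geometric mean of the two bounds.

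An error $CB^2\delta^{1/4}+\Lambda\varepsilon^c$ becomes $CB^C\varepsilon^c$ when $\delta$ is a small power of $\varepsilon$. If that power exceeds $1/4$, our claims are trivial.

We also use Talagrand's (1996) inequality $W_2^2(\nu,p)\le\frac2d\mathrm{KL}(\nu\|p)$.

### A.1 Entropy profiles

Let $Y$ be a random unit vector. For $|b|<1$ and $y\in\mathbb R^d$, put $y^b=by+\sqrt{1-b^2}\,Z$ with $Z\sim p$ independent. Let $F_b$ be $\frac1d$ times the log-density of $Y^b$ with respect to $p$. Define
$$w_b(x)=\frac{\mathbb E[Y\mid Y^b=x]-bx}{1-b^2},\qquad k(y,b)=\mathbb EF_b(y^b),\qquad g(y,b)=\mathbb E\|w_b(y^b)\|^2,$$
and set $K(b)=\mathbb Ek(Y,b)$ and $G(b)=\mathbb Eg(Y,b)$. A subscript, as in $k_Y$, indicates the underlying law when needed.

The *profile* $k(y,\cdot)$ is even and vanishes at $0$. Since $\partial_\theta S_\theta=(Y-\sin\theta\,S_\theta)/\cos\theta$, we have $\gamma(\theta|y)=\cos^2\theta\,g(y,\sin\theta)$. Hence
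$$L(y)=\int_0^1\sqrt{g(y,b)}\,db .$$
Tweedie's formula, de Bruijn's identity and Jensen's inequality give, respectively,
$$\nabla F_b=bw_b,\qquad K'(b)=bG(b),\qquad G(b)\le\frac1{1-b^2}. \tag{3}$$

For $0\le b'<b$, obtain $Y^{b'}$ from $Y^b$ by scaling and adding independent noise. Gaussian conditioning gives
$$\mathbb E\Big[\frac{Y-bY^b}{1-b^2}\,\Big|\,Y,Y^{b'}\Big]=\frac{Y-b'Y^{b'}}{1-b'^2}.$$
By the Markov property, $\mathbb E[w_b(Y^b)\mid Y^{b'}]=w_{b'}(Y^{b'})$. Minkowski's inequality, conditionally on $Y$, then yields
$$\mathbb E\big|\sqrt{g(Y,b)}-\sqrt{g(Y,b')}\big|^2\le G(b)-G(b'). \tag{4}$$
In particular $G$ is nondecreasing, and
$$\int_0^1\sqrt{G(b)-G((b-2\delta)_+)}\,db\le C\delta^{1/4}. \tag{5}$$
Indeed, (3) bounds the part $b\ge1-\sqrt\delta$. On the rest, the difference under the root has integral at most $2\delta G(1-\sqrt\delta)\le2\sqrt\delta$.

Finally, we have the explicit formula
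$$F_b(x)=\tfrac1d\log\mathbb E\exp\Big(-\frac{d\|x-bY\|^2}{2(1-b^2)}\Big)-\tfrac12\log(1-b^2)+\tfrac12\|x\|^2 .$$
For $|b|\le e^{-\delta}$, this formula and the definition of $w_b$ give
$$\|w_b(x)\|\le\Lambda(1+\|x\|),\qquad|\partial_bF_b(x)|\le\Lambda(1+\|x\|^2). \tag{6}$$
So for such $b$ and $\|y\|\le1$, we have $g\le\Lambda$, and $k$ is $C^1$ and $\Lambda$-Lipschitz in $(y,b)$.

**Lemma A.1 (labels).** *Let $\tau$ be a finite random label, with $(Y,\tau)$ independent of the added noise. Let $\pi_\tau$ be the probability of its value, and put $h_\tau=\frac1d\log\frac1{\pi_\tau}$ and $h=\mathbb Eh_\tau$. A superscript $\tau$ refers to the law of $Y$ given $\tau$. Then, for every $b$,*
$$0\le K^\tau(b)-\mathbb E[k(Y,b)\mid\tau]\le h_\tau, \tag{7}$$
*and*
$$\int_0^1b\ \mathbb E\Big|\sqrt{G^\tau(b)}-\sqrt{\mathbb E[g(Y,b)\mid\tau]}\Big|^2db\le h. \tag{8}$$

*Proof.* The difference in (7) is $\frac1d$ times the relative entropy of the law of $Y^b$ given $\tau$ with respect to its unconditional law. The density ratio is at most $1/\pi_\tau$, which proves (7).

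Next, $w_b(Y^b)=\mathbb E[w_b^\tau(Y^b)\mid Y^b]$. By (3),
$$b\,\mathbb E\|w_b^\tau(Y^b)-w_b(Y^b)\|^2=b\,(\mathbb EG^\tau-G)=(\mathbb EK^\tau-K)' .$$
By (7), the integral of this expression is at most $h$. Minkowski's inequality, conditionally on $\tau$, gives (8). ∎

### A.2 Reading the angle from the profile

Let $\psi(z)=(z_++\delta^2)^{-1/2}$ and $\chi(z)=z\psi(z)$. Both are $\Lambda$-Lipschitz. For $|b|\le1$ define
$$\xi(y,b)=\frac1\delta\int_\delta^{2\delta}k(y,be^{-s})\,ds,$$
$$\sigma(y,b)=b\,\partial_b\xi(y,b)=\frac{k(y,be^{-\delta})-k(y,be^{-2\delta})}\delta,$$
$$\ell(y,b)=\int_0^1\chi\big(\sigma(y,bb')\big)\frac{db'}{b'} .$$
For unit $y$ we have $|\sigma|\le\Lambda|b|$, and all three functions are bounded by $\Lambda$ and $\Lambda$-Lipschitz in $b$. Moreover,
$$\partial_b\ell=\psi(\sigma)\,\partial_b\xi. \tag{9}$$

**Lemma A.2.** *We have*
$$\big(\|\nabla_y\xi(Y,1)\|^2-\sigma(Y,1)\big)_+\approx0,\qquad \mathbb E|\ell(Y,1)-L(Y)|\le C\delta^{1/4}+\Lambda\varepsilon^c .$$

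*Proof.* For $0<b\le1$ let
$$\bar g(y,b)=\frac1\delta\int_{be^{-2\delta}}^{be^{-\delta}}b'g(y,b')\,db'=\frac{b^2}\delta\int_\delta^{2\delta}e^{-2s}g(y,be^{-s})\,ds .$$
Fix $b$, and let the binary label $\tau$ be the sign of $\sigma(Y,b)-\bar g(Y,b)$. Then $\mathbb E|\sigma-\bar g|=\mathbb E\big|\mathbb E[\sigma-\bar g\mid\tau]\big|$. By (7), (3) and (8),
$$\mathbb E[\sigma\mid\tau]\approx\frac{K^\tau(be^{-\delta})-K^\tau(be^{-2\delta})}\delta=\frac1\delta\int_{be^{-2\delta}}^{be^{-\delta}}b'G^\tau(b')\,db'\approx\mathbb E[\bar g\mid\tau].$$
Thus $\sigma(Y,b)\approx\bar g(Y,b)$ uniformly in $b$.

Since $\nabla_yk(y,b)=b^2\mathbb Ew_b(y^b)$, Jensen's inequality gives $\|\nabla_y\xi(y,1)\|^2\le\bar g(y,1)$. This proves the first claim.

We also obtain $\ell(Y,1)\approx\int_0^1\chi(\bar g)\,db/b$. For $z\ge0$ we have $0\le\sqrt z-\chi(z)\le\min(\delta,\sqrt z)$, and $\mathbb E\bar g\le b^2G(b)$. Replacing $\chi(\bar g)$ by $\sqrt{\bar g}$ therefore costs at most
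$$\int_0^1\min\big(\delta/b,\sqrt{G(b)}\big)db\le C\delta\log(1/\delta)$$
in expectation. By Minkowski's inequality and (4),
$$\mathbb E\Big|\frac{\sqrt{\bar g(Y,b)}}b-\sqrt{g(Y,b)}\Big|\le\sqrt{G(b)-G(be^{-2\delta})}+2\delta\sqrt{G(b)} .$$
Integrating in $b$ and using (3) and (5) proves the second claim. ∎

### A.3 Comparing two profiles

**Lemma A.3.** *Let $Y,Y'$ be random unit vectors, $\beta\in[-1,1]$ a random variable and $A$ an event. Let $Z\sim p$ be independent of $Y$. Suppose that*
$$\mathbf 1_A\big\|Y'-\beta Y-\sqrt{1-\beta^2}\,Z\big\|\approx0 .$$
*Then $\mathbf 1_Af_{Y'}(Y',1)\approx\mathbf 1_Af_Y(Y,\beta)$ for each $f\in\{\xi,\sigma,\ell\}$.*

*Proof.* By the definitions, it suffices to prove
$$\mathbf 1_Ak_{Y'}(Y',b)\approx\mathbf 1_Ak_Y(Y,\beta b)$$
uniformly for $0\le b\le e^{-\delta}$. Fix $b$ and round $\beta$ to a multiple $\bar\beta$ of $1/d$. As $k_Y$ is Lipschitz, it is enough to bound
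$$\Delta=k_{Y'}(Y',b)-k_Y(Y,\bar\beta b).$$
Take the label $\tau=(\mathbf 1_A,\bar\beta,\operatorname{sign}\Delta)$, for which $h\le C\log(2d)/d$.

Since $Z$ is independent of $Y$, the mutual information between $Z$ and $(Y,\tau)$ is at most $hd$. Talagrand's inequality, applied conditionally, gives $\tilde Z\sim p$ independent of $(Y,\tau)$ with $\mathbb E\|Z-\tilde Z\|^2\le2h$. With a fresh $Z'\sim p$, set
$$S'=bY'+\sqrt{1-b^2}\,Z',\qquad S=b\Big(\bar\beta Y+\sqrt{1-\bar\beta^2}\,\tilde Z\Big)+\sqrt{1-b^2}\,Z' .$$
Then $\mathbf 1_A\|S-S'\|\approx0$. Given $(Y,\tau)$, the vector $S$ has the law of $Y^{\bar\beta b}$.

Write $F'=F_{Y',b}$ and $F=F_{Y,\bar\beta b}$. Then
$$\mathbb E[\Delta\mid\tau]=\mathbb E[F'(S')-F(S)\mid\tau].$$
Gibbs' inequality says that $\frac1d\mathrm{KL}(\nu\|p)\ge\int H\,d\nu$ whenever $e^{dH}$ is a probability density with respect to $p$. Together with (7), it gives
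$$\mathbb E[F'(S')\mid\tau]\ge K_{Y'}^\tau(b)-h_\tau\ge\mathbb E[F(S')\mid\tau]-h_\tau,$$
$$\mathbb E[F(S)\mid\tau]\ge K_Y^\tau(\bar\beta b)-h_\tau\ge\mathbb E[F'(S)\mid\tau]-h_\tau .$$
The label determines $\mathbf 1_A$ and the sign of $\Delta$. Therefore
$$\mathbb E\mathbf 1_A|\Delta|\le h+\mathbb E\mathbf 1_A|F(S)-F(S')|+\mathbb E\mathbf 1_A|F'(S)-F'(S')| .$$
By (6) and Cauchy–Schwarz, the right side is at most $\Lambda\varepsilon^c$. ∎

**Corollary A.4 (stability).** *Let $q,q'$ be supported in $\{\|x\|\le B\}$, with $W_2^2(q,q')\le\varepsilon$. Then $|\mathcal E_*(q)-\mathcal E_*(q')|\le CB^C\varepsilon^c$.*

*Proof.* Couple $x=\rho Y$ and $x'=\rho'Y'$ optimally, so that $\rho\approx\rho'$. On $A=\{\rho\ge\delta\}$ we have $\|Y-Y'\|\le2\|x-x'\|/\delta$. Lemma A.3 with $\beta=1$ and Lemma A.2 give
$$\mathbb E\mathbf 1_A|L_Y(Y)-L_{Y'}(Y')|\le C\delta^{1/4}+\Lambda\varepsilon^c .$$
Outside $A$, changing the angle in (2) costs at most $4\delta$. ∎

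### A.4 The lower bound

We prove Theorem 4.1 in a form that also applies to projected paths.

**Proposition A.5.** *Let $X$ have absolutely continuous trajectories, with $\|X_1\|\le B$, $\mathcal E_c(X)\le M$ and $\alpha(X)\le\varepsilon$. Suppose that $\mathbb E\|X_0-Z_0\|^2\le\varepsilon$ for some $Z_0\sim p$. Then*
$$\mathcal E(X)\ge\mathcal E_*(\text{law of }X_1)-CB^C\sqrt M\,\varepsilon^c .$$

*Proof.* **Step 1: two sets of coordinates.** Put $Y=\hat X_1$, $Y'=\hat X_T$, $r_t=\|X_t\|$ and $\beta_t=\langle\hat X_t,Y\rangle$. For $f\in\{\xi,\sigma,\ell\}$ define
$$f_t=f_{Y'}(\hat X_t,1),\qquad\tilde f_t=f_Y(Y,\beta_t).$$
The first is a deterministic function of $X_t$. The second also uses the sample.

Choose $Z$ within $\varepsilon$ of the infimum that defines $\alpha$. On $\{r_T\ge\delta\}$,
$$\Big\|Y'-\beta_TY-\sqrt{1-\beta_T^2}\,Z\Big\|\le\delta^{-1}\Big\|X_T^\perp-\|X_T^\perp\|Z\Big\| .$$
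Lemma A.3 therefore gives
$$\mathbf 1_{\{r_T\ge\delta\}}\,(f_T-\tilde f_T)\approx0,\qquad f\in\{\xi,\sigma,\ell\}. \tag{10}$$
This controls the differences at $t=0$, at $t=1$, and in $L^2(dt\otimes\mathbb P)$.

Now apply Lemma A.3 again, with a constant vector in place of $Y$, and with $\beta=0$, $Z=Z_0$ and $A=\{T=0\}$. It gives $\ell_0\approx0$. As $r_0\approx1$, equation (10) yields $\tilde\ell_0\approx0$.

**Step 2: a planar subsolution.** Choose a smooth, concave, nondecreasing $\Theta$ that is the identity on $[0,(B+1)^2]$ and constant beyond $2(B+1)^2$. Choose a smooth $\varrho$ that vanishes on $[0,\delta]$ and satisfies $0\le\varrho'\le1$ and $\varrho(r)\ge r-2\delta$. Both can be taken with second derivatives bounded by $\Lambda$. Set
$$\phi(t,r,\ell)=\frac{\Theta(D)}{t+\delta},\qquad D=1+\varrho(r)^2-2\varrho(r)\cos\ell .$$
The derivatives of $\phi$ up to order two are bounded by $\Lambda$. For $r\le\delta$, $\phi$ does not depend on $(r,\ell)$.

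We have $(\partial_rD)^2+r^{-2}(\partial_\ell D)^2\le4D$ and $D\,\Theta'(D)^2\le\Theta(D)$. Hence
$$\partial_t\phi+\tfrac14\big((\partial_r\phi)^2+r^{-2}(\partial_\ell\phi)^2\big)\le0. \tag{11}$$

**Step 3: the test field.** Let $\omega_t=\partial_\ell\phi(t,r_t,\ell_t)\,\psi(\sigma_t)$, and let $\Pi_t$ be the projection orthogonal to $\hat X_t$. Define
$$v_t=\partial_r\phi(t,r_t,\ell_t)\,\hat X_t+\frac{\omega_t}{r_t}\,\Pi_t\nabla_y\xi_{Y'}(\hat X_t,1),$$
with $v_t=0$ when $r_t\le\delta$. This is a bounded function of $(t,X_t)$. Since $\|u\|^2\ge\langle u,v\rangle-\frac14\|v\|^2$,
$$\mathcal E(X)\ge\mathbb E\int_0^1\Big(\langle\dot X_t,v_t\rangle-\tfrac14\|v_t\|^2\Big)dt .$$
By the chain rule, $\langle\dot X_t,v_t\rangle=\partial_r\phi\,\dot r_t+\omega_t\dot\xi_t$. Also,
$$\psi(\sigma)^2\|\nabla_y\xi\|^2\le1+\delta^{-2}\big(\|\nabla_y\xi\|^2-\sigma\big)_+ .$$
Lemma A.2 for $Y'$ and inequality (11) now give
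$$\mathcal E(X)\ge\mathbb E\int_0^1\big(\partial_t\phi+\partial_r\phi\,\dot r_t+\omega_t\dot\xi_t\big)dt-\Lambda\varepsilon^c, \tag{12}$$
where the derivatives of $\phi$ are evaluated at $(t,r_t,\ell_t)$.

**Step 4: passing to an exact derivative.** Define $\tilde\omega_t$ as $\omega_t$, but with $\tilde\ell_t,\tilde\sigma_t$. On $\{r_t\ge\delta\}$, the derivatives of $r_t$, $\xi_t$ and $\tilde\omega_t$ are at most $\Lambda(1+\|\dot X_t\|)$ in absolute value. By (10) and Cauchy–Schwarz, replacing $\ell_t,\omega_t$ by $\tilde\ell_t,\tilde\omega_t$ in (12) costs at most $\Lambda\sqrt M\varepsilon^c$.

For fixed $Y$, the product $\tilde\omega_t(\xi_t-\tilde\xi_t)$ is a Lipschitz function of $(t,X_t)$ that vanishes for $r_t\le\delta$. So we may integrate by parts:
$$\int_0^1\tilde\omega\,d(\xi-\tilde\xi)=\big[\tilde\omega(\xi-\tilde\xi)\big]_0^1-\int_0^1(\xi-\tilde\xi)\,d\tilde\omega .$$
By (10), the expected absolute value of the right side is again at most $\Lambda\sqrt M\varepsilon^c$. We may thus also replace $\xi_t$ by $\tilde\xi_t$.

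By (9), the integrand in (12) has become $\frac d{dt}\phi(t,r_t,\tilde\ell_t)$. Consequently,
$$\mathcal E(X)\ge\mathbb E\phi(1,r_1,\tilde\ell_1)-\mathbb E\phi(0,r_0,\tilde\ell_0)-\Lambda\sqrt M\varepsilon^c .$$
By Step 1, $\phi(0,r_0,\tilde\ell_0)\approx\phi(0,1,0)\le4\delta$. At the other end, $r_1=\rho\le B$ and $\tilde\ell_1=\ell_Y(Y,1)$. Lemma A.2 then gives
$$\mathbb E\phi(1,r_1,\tilde\ell_1)\ge\mathcal E_*-CB^2\delta^{1/4}-\Lambda\varepsilon^c .$$
Choosing $\delta$ to be a small power of $\varepsilon$ completes the proof. ∎

### A.5 The optimal construction

*Proof of Theorem 3.1.* Write $P_V^\perp X_1=\rho Y$. Let the label $\tau$ record three things:

- the smallest positive multiple $\rho_\tau$ of $\delta$ that is at least $\rho$;
- the nearest point $\mu_\tau$ to $P_VX_1$ in a $\delta$-net of the radius-$B$ ball of $V$;
- the values $\sqrt{g(Y,j\delta)}$ to precision $\delta$, for all integers $j\ge0$ with $j\delta\le1-\sqrt\delta$.

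Then $h\le\Lambda(1+\dim V)/d$. Let $L^\tau=\int_0^1\sqrt{G^\tau}\,db$, which is at most $\pi/2$ by (3).

We first compare $L^\tau$ with $L(Y)$. Fix $b\le1-\sqrt\delta$. By (4), the value recorded at the preceding grid point is within
$$\delta+\sqrt{G(b)-G((b-\delta)_+)}$$
of $\sqrt{g(Y,b)}$ in $L^2$. By conditional Minkowski, it is within the same distance of $\sqrt{\mathbb E[g(Y,b)\mid\tau]}$. Using (5) and (8) on $[\delta,1-\sqrt\delta]$ and (3) outside that interval, we get
$$\mathbb E|L^\tau-L(Y)|\le C\delta^{1/4}+\sqrt{h/\delta}. \tag{13}$$

Next we construct the path. Let $\gamma^\tau(\theta)=\cos^2\theta\,G^\tau(\sin\theta)$. For each label, let $(r_t,\varphi_t)$ be the polar coordinates of the constant-speed planar segment from the point with polar coordinates $(1,0)$ to the point with polar coordinates $(\rho_\tau,L^\tau+\delta\pi/2)$. The final angle is less than $\pi$. Define $\theta_t$ and $X_t$ by
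$$\int_0^{\theta_t}\big(\sqrt{\gamma^\tau}+\delta\big)d\theta=\varphi_t,\qquad X_t=r_t(\sin\theta_t\,Y+\cos\theta_t\,Z)+t\mu_\tau .$$

Condition on $\tau$. The velocity of the first summand has its mean in $V^\perp$, so it has no cross term with $\mu_\tau$. Equation (1), which does not require centered data, bounds the KE by
$$\|\mu_\tau\|^2+\int_0^1(\dot r_t^2+r_t^2\dot\varphi_t^2)\,dt=\|\mu_\tau\|^2+1+\rho_\tau^2-2\rho_\tau\cos(L^\tau+\delta\pi/2).$$
By Jensen's inequality, the KE of the whole path is at most the average of this expression. Since $|\dot\theta_t|\le|\dot\varphi_t|/\delta$, we also have $\mathcal E_c\le CB^2\delta^{-2}$.

Run this path on $[0,1-\delta]$, and then move linearly from $\rho_\tau Y+\mu_\tau$ to $X_1$. This multiplies the energies by $(1-\delta)^{-1}$ and adds at most $2\delta$. By (13),
$$\mathcal E\le\mathcal E_*(q,V)+CB^2\delta^{1/4}+\Lambda\sqrt{(1+\dim V)/d}.$$
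Take $\delta$ to be the larger of $CB/\sqrt M$ and a small power of $(1+\dim V)/d$. If this exceeds $1/4$, use $X_t=tX_1+(1-t)Z$, which has $\mathcal E\le\mathcal E_c=2$. ∎

### A.6 Symmetric paths and minibatches

**Lemma A.6.** *Let $X$ and $Y=\hat X_1$ take values in $V^\perp$, where $\dim V\le d-2$. Assume $\|X_1\|\le B$ and $\mathcal E_c(X)\le M$. Let $\nu_Y$ be the uniform measure on the unit sphere of $(V+\mathbb RY)^\perp$. Let $U$ be the direction of $X_T^\perp$, drawn from $\nu_Y$ if $X_T^\perp=0$. If*
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(U\mid X_1)\,\|\,\nu_Y\big)\le Jd,$$
*then $\alpha(X)\le CB\sqrt M\,\big(J+(1+\dim V)/d\big)^{1/2}$.*

*Proof.* Give $U$ an independent length, distributed as the length of a standard Gaussian in $(V+\mathbb RY)^\perp$, and add an independent standard Gaussian in $V+\mathbb RY$. Call the result $\tilde Z$. A second-moment computation gives $\mathbb E\|\tilde Z-U\|^2\le4(1+\dim V)/d$.

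If $U$ had law $\nu_Y$, then $\tilde Z$ would have law $p$. So the law of $\tilde Z$ given $X_1$ has mean relative entropy at most $Jd$ with respect to $p$. Talagrand's inequality gives $Z\sim p$ independent of $X_1$ with $\mathbb E\|Z-\tilde Z\|^2\le2J$.

Finally, $\alpha\le\mathbb E\big[\|X_T\|\,\|U-Z\|\big]$ and $\mathbb E\|X_T\|^2\le2B^2+2M$. Cauchy–Schwarz proves the claim. ∎

*Proof of Corollary 4.2.* Apply Lemma A.6 with $V=\{0\}$, and then Proposition A.5. In case (a), $J=0$.

In case (b), the selected data index is uniform and independent of the batch. A union bound over the noise index gives
$$\mathbb P(X_0\in A_0,\ X_1\in A_1)\le n\,p(A_0)\,q(A_1).$$
So the law of $X_0$ given $X_1$ has relative entropy at most $\log n$ with respect to $p$. If that law were $p$, equivariance would make $U$ uniform. Data processing gives $Jd\le\log n$. ∎

*Proof of Corollary 4.4.* On an orbit, $\gamma(\theta|y)$ does not depend on $y$, so $L=\bar L$.

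In the second case, $k(\cdot,b)$ is $\Lambda$-Lipschitz, so
$$\sigma(Y,b)\approx\mathbb E\sigma(Y,b)=\mathbb E\bar g(Y,b).$$
Thus $\ell(Y,1)\approx\int_0^1\chi(\mathbb E\bar g)\,db/b$. The last paragraph of the proof of Lemma A.2, with $G$ in place of $g$, shows that this integral is within $C\delta^{1/4}$ of $\bar L$. Lemma A.2 then bounds $\mathbb E|L(Y)-\bar L|$, and the claim follows. ∎

### A.7 Arbitrary recipes

*Proof of Theorem 4.3.* We may assume that $\varepsilon$ is below a small universal constant. Suppose the set in the theorem has measure greater than $e^{-\varepsilon d^2}$.

Let $n=\lceil\sqrt\varepsilon\,d\rceil$. Given $R$, run the recipe independently on $n$ samples $x^j\sim q$, obtaining trajectories $X^j$. Draw independent copies $T_j$ of $T$. Let $\mathbb Q$ be the joint law when $R$ is Haar distributed, and let $\mathbb P$ be $\mathbb Q$ conditioned on $R$ lying in the set. Then $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\varepsilon d^2$.

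**Revealing the rotation.** Let $V_0=V_\varepsilon$, and let $\mathcal F_0$ reveal $R$ on $V_0$. In round $j$, let $Y_j$ be the direction of $P_{V_{j-1}}^\perp x^j$. If that projection vanishes, take $Y_j$ to be a unit vector of $V_{j-1}^\perp$ determined by $\mathcal F_{j-1}$. The round has two stages.

1. Reveal $x^j$, $RY_j$, $T_j$ and $X^j_{T_j}$. Call the information available at this point $\mathcal F_j'$.
2. Reveal the direction $U_j$ of the component of $R^{-1}X^j_{T_j}$ orthogonal to $V_{j-1}+\mathbb RY_j$. Draw it uniformly if that component vanishes.

This defines $\mathcal F_j$, which determines $R$ on
$$V_j=V_{j-1}+\operatorname{span}\big(Y_j,\,R^{-1}X^j_{T_j}\big).$$
All these spaces have dimension at most $5\varepsilon^{1/4}d$.

The recipe depends on $R$ only through $Rx^j$, which the first stage determines. By induction and the invariance of Haar measure, under $\mathbb Q$ the rotation is at every stage uniform among the orthogonal maps consistent with the revealed values. Hence, given $\mathcal F_j'$, the vector $U_j$ has the uniform law $\nu_j$ on the unit sphere of $(V_{j-1}+\mathbb RY_j)^\perp$. The chain rule for relative entropy gives
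$$\sum_{j=1}^n\mathbb E_{\mathbb P}\,\mathrm{KL}\big(\mathrm{Law}_{\mathbb P}(U_j\mid\mathcal F_j')\,\|\,\nu_j\big)\le\varepsilon d^2 .$$

So there are a round $j$ and a realization of $\mathcal F_{j-1}$ for which the conditional mean of the $j$th term is at most $\sqrt\varepsilon\,d$. Condition on this realization, and put $V=V_{j-1}$. By convexity of relative entropy, the same bound holds when $U_j$ is conditioned only on $P_V^\perp x^j$.

**Applying the lower bound.** Under the conditioned law, $\bar X=R^{-1}X^j$ is a mixture of the paths $R^{-1}X^R$ over $R$ in our set. It is therefore a conditional path for $q$ with $\mathcal E_c\le M$. By Jensen's inequality,
$$\mathcal E(P_V\bar X)+\mathcal E(P_V^\perp\bar X)\le\mathcal E(\bar X)<\mathcal E_*(q,V_0)-\operatorname{err}(\varepsilon). \tag{14}$$

For any path, $\big|\frac d{dt}(\mathbb E\|X_t\|^2)^{1/2}\big|\le(\mathbb E\|u_t(X_t)\|^2)^{1/2}$. Applied to $P_V\bar X$, this gives
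$$\mathcal E(P_V\bar X)\ge\mathbb E\|P_{V_0}x^j\|^2-2\sqrt{\dim V/d}.$$

By Lemma A.6, $P_V^\perp\bar X$ has anisotropy at most $CB\sqrt M\varepsilon^{1/8}$. Its starting point is at mean squared distance $\dim V/d$ from a standard Gaussian. Proposition A.5 gives
$$\mathcal E(P_V^\perp\bar X)\ge\mathcal E_*(\text{law of }P_V^\perp x^j)-CB^CM\varepsilon^c .$$

The second moment matrix is at most $\varepsilon^{-1/4}I$ on $V_0^\perp$, and $\dim V-\dim V_0\le2n$. Hence
$$\mathbb E\|P_V^\perp x^j-P_{V_0}^\perp x^j\|^2\le2n\varepsilon^{-1/4}/d\le4\varepsilon^{1/4}.$$
By Corollary A.4, the left side of (14) is at least $\mathcal E_*(q,V_0)-CB^CM\varepsilon^c$. For suitable constants in $\operatorname{err}$, this contradicts (14). ∎

### A.8 The sharpness example

*Proof of Proposition 6.1.* Fix a large integer $n$. For $1\le j\le n$, set
$$s_j=2^{-j},\qquad f_j=\tfrac12\,4^{j-n},\qquad \kappa^2=f_js_j^2=\tfrac12\,4^{-n}.$$
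Split the coordinates into blocks of sizes $\lfloor f_jd\rfloor$ and one remaining block. This is possible because $\sum_jf_j\le2/3$.

Fill a block of size $N$ with the standard normal quantiles of orders $i/(N+1)$. In block $j$, round them symmetrically to the lattice $s_j\mathbb Z$. Call the resulting vector $y$. Let $q$ be uniform over the permutations of $\hat y$ within blocks. This distribution is centered and is uniform on an orbit.

**Transport cost.** Match a Gaussian vector to a permutation of $y$ by ranks within each block. As $d\to\infty$, the mean squared distance is at most
$$\sum_jf_js_j^2/4+o(1)=n\kappa^2/4+o(1).$$
It follows that $\big|\|y\|-1\big|\le\sqrt n\,\kappa/2+o(1)<1/5$. The same matching therefore couples $p$ to $q$ at root mean squared distance at most $\sqrt n\,\kappa+o(1)$. The blocks are independent and exchangeable with zero sums, so the second moment matrix is at most $3I$ for large $d$.

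**The recipes.** Take a $\kappa$-net of $O(d)$ in operator norm, with at most $(3/\kappa)^{d^2}$ elements. To each element $\tilde R$ associate the following recipe. On input $(x,x')$, draw $Z$ given $x$ from the rank coupling, and interpolate linearly from $\tilde RZ$ to $x'$. When $\tilde R$ is within $\kappa$ of $R$,
$$\mathcal E\le\mathcal E_c\le\big(\sqrt n\,\kappa+\kappa+o(1)\big)^2\le\eta:=5n\kappa^2 .$$
This proves (ii).

**The angle.** Suppose $\cos\theta\in[s_j/200,s_j/100]$. We estimate $X_1$ from $S_\theta$ one coordinate at a time. For a coordinate of value $z$, the linear estimator $\sin\theta\,S_\theta$ has risk $z^2\cos^4\theta+\sin^2\theta\cos^2\theta$. These risks average to $\cos^2\theta$.

In block $j$, instead round $S_\theta/\sin\theta$ to the nearest point of the rescaled lattice. The spacing is more than $48$ noise standard deviations, so the risk is at most $\frac14\cos^2\theta$ per coordinate. Since $1-\lambda(\tan\theta)$ is the minimum risk, equation (1) gives $\gamma(\theta)\ge f_j/2$ for large $d$.

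These $n$ intervals of $\theta$ have disjoint interiors, and the $j$th has length at least $s_j/200$. Hence
$$\bar L\ge\sum_{j=1}^n\frac{s_j}{200}\sqrt{\frac{f_j}{2}}=\frac{n\kappa}{200\sqrt2}.$$
By Corollary 4.4, $\mathcal E_*(q)=2-2\cos\bar L\ge cn^2\kappa^2$. This is at least $A\eta$ once $n$ is large, which proves (i). ∎
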